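# A Short Proof of Asymptotic Normality for Post-Selection Inference in Three-Dimensional Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Rodrigue and Sasaki (2019) show that a de-biased lasso is asymptotically normal in three-dimensional panels with approximately sparse fixed effects. We give a shorter proof, both under their high-level conditions and under their primitive conditions. It needs no restricted or sparse eigenvalues and no consistency of the estimated inverse Gram matrix. It also covers perfectly collinear fixed-effect dummies. We give a range of valid tuning parameters, and show that the choice in the original appendix can fail without further conditions.

## 1 Introduction

Bilateral data, such as exports from country $i$ to country $j$ in year $t$, are often described by the model of Mátyás (1997),
$$
y_{ijt}=x_{ijt}'\beta+\alpha_i+\gamma_j+\lambda_t+\varepsilon_{ijt},\tag{1.1}
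$$
or by variants with effects $\alpha_{it}$ and $\gamma_{jt}$. Chiang, Rodrigue and Sasaki (2019), henceforth CRS, include all these effects, let the lasso choose among them, and de-bias the result. Their main theorem says that each coordinate of the resulting estimator of $\beta$ is asymptotically normal. It appears as their Theorem 1 under high-level conditions and as their Corollary 1 under primitive conditions. The first form is algebra. The second contains the difficulty, and its proof takes seven lemmas.

We prove both forms with three short lemmas. Two observations account for the saving.

1. *Nodewise errors can replace restricted eigenvalues.* Testing the lasso's optimality condition against these errors, and against the dummies, bounds the error of each relevant coordinate. The basic lasso inequality turns this into an $\ell_1$ bound. No concentration result for the Gram matrix of the regressors is needed.
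2. *Only the residual of the nodewise lasso has to converge.* This residual is a function of the design. Conditionally on the design, the crude rate from the same basic inequality is enough. The convergence theory for the nodewise coefficients and the inverse Gram matrix drops out.

Beyond elementary inequalities, we use Lyapunov's central limit theorem and a general maximal inequality for independent sums. No result of CRS is used.

**Related Literature.** De-biasing, and the identity behind Theorem 1, are due to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). The usual proof obtains fast rates for two lassos from a restricted eigenvalue or compatibility condition. Caner and Kock (2018), Kock and Tang (2019), and CRS follow this route. The supplement to the 2023 journal version of CRS lists the same auxiliary results as the 2019 version, to which all our numbering and comments refer. Voltarelli and Oliveira (2026) treat heavy-tailed i.i.d. data using enlarged penalties and restricted eigenvalues.

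Both observations above have precedents. Van de Geer (2014, Lemma 2.1 and Theorem 3.1) uses nodewise regressions to bound single lasso coordinates in terms of the $\ell_1$ error. Playing coordinatewise and $\ell_1$ bounds against each other goes back at least to Lounici (2008) and Juditsky and Nemirovski (2011). Van de Geer (2019) uses a slow rate for the nodewise lasso in Gaussian designs. Our contribution is to combine these devices into a proof of the panel theorem under its weak moment conditions, and to handle the collinear dummies and the tuning.

**Organization:** Sections 2 and 3 recall the model and the estimator. Sections 4 and 5 state the two forms of the theorem, and Section 6 discusses their scope. Proofs occupy Appendices A and B. Appendix C gives an example on tuning that the proofs do not use.

## 2 The Model Framework

Let $(i,j,t)\in[N]\times[M]\times[T]$, with $T$ fixed and $N,M\to\infty$. In stacked form the model is
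$$
Y=Z\bar\eta+R+\varepsilon,\qquad Z=[X\ \ D_1\ \ D_2],\qquad \bar\eta=(\beta',\bar\alpha',\bar\gamma')'\in\mathbb R^p.\tag{2.1}
$$
The $k_0$ columns of $X$ are the regressors and the time dummies, so $\beta$ now includes the time effects. The number $k_0$ may grow. The nonrandom vector $\bar\eta$ is sparse, and $R$ collects the fixed effects that it leaves out.

For each $i$, the matrix $D_1$ has a *block* of columns consisting of the dummy for $i$ and the $T$ dummies for $(i,t)$. The matrix $D_2$ has such a block for each $j$. Any of the dummies may be omitted.

Write
$$
n=NM,\qquad m=N\wedge M,\qquad H=N\vee M,\qquad a=p\vee n.
$$
Rescale the three parts of the design by
$$
Q=\operatorname{diag}(I,\ N^{-1/2}I,\ M^{-1/2}I),\qquad W=ZQ^{-1}=[X\ \ \sqrt N D_1\ \ \sqrt M D_2].
$$
The rate-adjusted Gram matrix of CRS is $\bar\Psi=W'W/n$, with mean $\Psi$.

For $v,w\in\mathbb R^{nT}$, put $\langle v,w\rangle=v'w/n$ and $\|v\|_n^2=\langle v,v\rangle$. The part of $v$ in cell $(i,j)$ is $v_{ij}\in\mathbb R^T$. The norm $\|\cdot\|$ is Euclidean and $e_k$ is the $k$th unit vector. The $k$th column of $Z$ is $Z_k$, and the subscript $-k$ deletes index $k$.

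## 3 Overview of the Method

Fix a coordinate $l\in[k_0]$. As in Section 5 of CRS, the penalty loadings are identity matrices.

**Step 1:** Compute a lasso solution
$$
\hat\eta\in\arg\min_\eta\ \|Y-Z\eta\|^2+\mu\|Q\eta\|_1.\tag{3.1}
$$

**Step 2:** Compute a nodewise lasso solution
$$
\hat\phi\in\arg\min_\phi\ \|Z_l-Z_{-l}\phi\|^2+\mu_{\rm node}\|Q_{-l}\phi\|_1,\tag{3.2}
$$
and set
$$
\hat\zeta=Z_l-Z_{-l}\hat\phi,\qquad \hat\tau^2=\|\hat\zeta\|_n^2+\frac{\mu_{\rm node}}{n}\|Q_{-l}\hat\phi\|_1.
$$
Let $\hat\Theta_l$ have $l$th entry $1/\hat\tau^2$ and remaining entries $-\hat\phi/\hat\tau^2$. Thus $Z\hat\Theta_l=\hat\zeta/\hat\tau^2$.

**Step 3:** De-bias by
$$
\tilde\eta_l=\hat\eta_l+\hat\Theta_l'Z'(Y-Z\hat\eta)/n,\tag{3.3}
$$
and write $\tilde\beta_l=\tilde\eta_l$. This is formula (3.4) of CRS, which their Remark 1 identifies with their subgradient formula.

The minimizers need not be unique, and any measurable choice is allowed.

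## 4 The Main Theory

In this section $l$ may be any element of $[p]$, and $\hat\eta$ and $\hat\Theta_l$ in (3.3) may be any random vectors. In particular, arbitrary penalty loadings are allowed.

**Assumption 1 (High-Level Conditions).**

(i) $\sqrt n\,(\hat\Theta_l'Z'Z/n-e_l')(\hat\eta-\bar\eta)=o_p(1)$.

(ii) $\hat\Theta_l'Z'R/\sqrt n=o_p(1)$.

(iii) $V_{ll}^{-1/2}\hat\Theta_l'Z'\varepsilon/\sqrt n\rightsquigarrow N(0,1)$ for some $V_{ll}\in(0,\infty)$, which may depend on $(N,M)$.

Since $Z'Z/n=Q\bar\Psi Q$, Assumption 1 of CRS implies these conditions for every $l\in[k_0]$.

**Theorem 1 (Asymptotic Normality).** *Under Assumption 1 (i) and (ii),*
$$
\tilde\eta_l-\bar\eta_l=\hat\Theta_l'Z'\varepsilon/n+o_p(n^{-1/2}).
$$
*If (iii) also holds, then $\sqrt n(\tilde\eta_l-\bar\eta_l)\rightsquigarrow N(0,V_{ll})$.*

Because $V_{ll}$ may vary, the last statement means that the left side equals $V_{ll}^{1/2}\mathcal N_n+o_p(1)$ with $\mathcal N_n\rightsquigarrow N(0,1)$. Appendix A.1 has the proof.

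**Remark 1.** CRS print the expansion for all $l\in[p]$, but their assumption restricts $\hat\Theta_l$ only for $l\le k_0$, and their proof covers those coordinates. Theorem 1 applies to every coordinate for which the conditions are imposed.

## 5 Sufficient Conditions

Fix $l\in[k_0]$ and let $A=\{l\}\cup\operatorname{supp}(\beta)$. For $k\in A$, consider a decomposition
$$
Z_k=Z_{-k}\phi^k+r_k+\zeta_k\tag{5.1}
$$
with $\phi^k$ nonrandom. Let $C_k$ have $k$th entry $1$ and remaining entries $-\phi^k$, so that $ZC_k=\zeta_k+r_k$. Define
$$
\tau_k^2=E\langle Z_k,\zeta_k\rangle,\qquad
\Omega=\frac1n\sum_{i,j}E\Big[\Big(\sum_tZ_{ijt}\varepsilon_{ijt}\Big)\Big(\sum_tZ_{ijt}\varepsilon_{ijt}\Big)'\Big],\qquad
\sigma^2=C_l'\Omega C_l.
$$
Below, $K<\infty$ and $q\ge4$ are constants, while $s\ge1$ and $B$ may depend on $(N,M)$.

**Assumption 2 (Approximate Sparsity).** We have $\|\bar\eta\|_0\le s$, $\|\bar\eta\|\le K$, and $s\log a=o(\sqrt m)$. Also $\|Z'R\|=o_p(\sqrt n)$, and $\|R\|\le K\sqrt s$ with probability approaching one (w.p.a.1).

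**Assumption 3 (Moments).** The data $(Z_{ij},\varepsilon_{ij},(\zeta_{k,ij})_{k\in A})$ are independent across cells $(i,j)$, and $E[\varepsilon\mid Z]=0$. Moreover:

1. Every entry of $X$ satisfies $E|X_{ijt,k}|^{2q}\le K$.
2. $n^{-1}\sum_{i,j}E\max_t\|X_{ijt}\|_\infty^{2q}\le B^{2q}$, where $B\sqrt{\log a}\le Kn^{1/2-1/q}$.
3. $n^{-1}\sum_{i,j,t}E|w_{ijt}|^{2q}\le K$ for $w=\varepsilon$ and for $w=\zeta_k$, $k\in A$.

**Assumption 4 (Nuisance Parameters).** We have $E[Z_{-l}'\zeta_l]=0$. For each $k\in A$,
$$
\|\phi^k\|\le K,\quad \|\phi^k\|_1\le K\sqrt s,\quad \|r_k\|\le\sqrt s,\quad \tau_k^2\ge 1/K,\quad \|E[W_{-k}'\zeta_k]/n\|_\infty\le K/\sqrt m.
$$

**Assumption 5 (Variance).** $\sigma^2\ge1/K$.

Call nonrandom tuning parameters *admissible* if
$$
\mu\wedge\mu_{\rm node}\ge\sqrt n,\qquad \mu\vee\mu_{\rm node}=o\big((n/s)^{3/4}\big),\tag{5.2}
$$
and if, for some constant $c>1$, w.p.a.1
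$$
2c\|W'\varepsilon\|_\infty\le\mu,\qquad 2c\|W_{-l}'\zeta_l\|_\infty\le\mu_{\rm node}.\tag{5.3}
$$

**Proposition 1.** *Let Assumptions 2–5 hold.*

*(a) The choice $\mu=\mu_{\rm node}=\bar C H^{1/(2q)}\sqrt{n\log a}$ is admissible for every large enough constant $\bar C$. The factor $H^{1/(2q)}$ may be omitted if*
$$
\max_{i,j,t}E[\varepsilon_{ijt}^2+\zeta_{l,ijt}^2]=O(1)\quad\text{and}\quad n^{1/q}\log a=O(m).\tag{5.4}
$$

*(b) For every admissible choice, the estimator of Section 3 satisfies Assumption 1 with $V_{ll}=\sigma^2/\tau_l^4$. This variance is bounded and bounded away from zero.*

**Corollary 1 (Asymptotic Normality).** *Under Assumptions 2–5, admissible tuning parameters exist, and for all of them*
$$
V_{ll}^{-1/2}\sqrt{NM}\,(\tilde\beta_l-\beta_l)\rightsquigarrow N(0,1).
$$
*Under Assumptions 2–6 of CRS, this holds for every $l\in[k_0]$, and one may take $V_{ll}=\Theta_l'\Omega\Theta_l$, where $\Theta=(E[Z'Z/n])^{-1}$.*

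These results are proved in Appendices A.2 and A.3. We read the assumptions of CRS as their proofs use them. Thus $E[\varepsilon\mid Z]=0$ (their Lemma 7), independence across cells includes the errors $\zeta_k$ (their Lemma 3), and the bound on $\|\Omega\|$ is uniform (their Theorem 2). The last convention is needed only to match the two variance formulas when $r_l\ne0$.

**Remark 2 (Collinearity).** With all dummies included, the dummy for $i$ is the sum of the dummies for $(i,t)$. Then $\Psi$ is singular, so Assumption 5(3) of CRS can hold only after columns are removed. Our assumptions allow the full design. For example, take $N=M$, one regressor, independent standard normal $x_{ijt}$ and $\varepsilon_{ijt}$, and a bounded number of bounded nonzero effects. Assumptions 2–5 then hold for the slope, with $R=0$ and $\zeta_k=Z_k$.

**Remark 3 (Tuning).** The statements of CRS leave the tuning to be chosen. Their appendix takes $\mu=\mu_{\rm node}=\bar C\sqrt{n\log a}$ and asserts (5.3) in their Lemma 3. This choice satisfies (5.2), so Corollary 1 covers it whenever that assertion is true. One such case is (5.4), whose second condition is automatic when $N\asymp M$. Some additional condition is necessary for this choice: Appendix C gives a design satisfying their assumptions in which $\sqrt n(\tilde\beta_l-\beta_l)$ diverges. The first choice in Proposition 1(a) needs no additional condition.

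## 6 Discussions

The only identification condition in the proof is $\tau_k^2\ge1/K$, for the coordinate of interest and the regressors with nonzero coefficients. The sparse eigenvalue assumption of CRS, their upper bound on the eigenvalues of $\Psi$, and the exact sparsity of $\phi^k$ are never used.

The limit theorem concerns one coordinate at a time, and we verify Assumption 1 in that form. We make no claim of uniformity over a growing set of coordinates. Consistency of the variance estimator is a separate result of CRS (their Theorem 2), which we do not revisit.

# Mathematical Appendix

We write $\lesssim$ for an inequality that holds for large $N,M$, up to a constant depending only on $T$, $q$, $K$, $c$ and, where it is assumed, the constants in (5.4). Put $\rho=\mu/n$ and $\nu=\mu_{\rm node}/n$. Assumption 2 and (5.2) give, for large $N,M$,
$$
s\le\sqrt m\le n^{1/4},\qquad \rho\wedge\nu\ge n^{-1/2},\qquad \rho\vee\nu=o(n^{-1/4}s^{-3/4}).\tag{A.1}
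$$

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Substituting (2.1) into (3.3) gives
$$
\tilde\eta_l-\bar\eta_l=\hat\Theta_l'Z'\varepsilon/n+\hat\Theta_l'Z'R/n-(\hat\Theta_l'Z'Z/n-e_l')(\hat\eta-\bar\eta).
$$
The last two terms are $o_p(n^{-1/2})$ by (ii) and (i). Condition (iii) gives the limit of the first. ∎

### A.2 Proof of Proposition 1

**(a)** Lemma 2(1) gives (5.3) for large $\bar C$. The lower bound in (5.2) is clear. The upper bound holds for both choices because $n=mH$ and $q\geq4$ give
$$
\mu^2(s/n)^{3/2}\le \bar C^2\,\frac{H^{1/4}(s\log a)^{3/2}}{\sqrt{mH}}=o\big((m/H)^{1/4}\big).
$$

**(b)** Apply Lemma 1 to $Z_l=W_{-l}(Q_{-l}\phi^l)+r_l+\zeta_l$ with penalty $\nu$. Since $\|Q_{-l}\phi^l\|_1\le K\sqrt s$ and $\|r_l\|_n^2\le s/n\le\nu\sqrt s$, we obtain w.p.a.1
$$
\|W_{-l}'\hat\zeta/n\|_\infty\le\nu,\qquad
\|\hat\zeta-\zeta_l\|_n^2+\nu\|Q_{-l}\hat\phi\|_1\lesssim\nu\sqrt s=o(n^{-1/4}).\tag{A.2}
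$$
This is all we need about the nodewise lasso.

By orthogonality, $\tau_l^2=E\langle\zeta_l+r_l,\zeta_l\rangle=E\|\zeta_l\|_n^2+o(1)\lesssim1$. Also $\operatorname{Var}(\|\zeta_l\|_n^2)\lesssim1/n$. Hence (A.2) yields $\hat\tau^2=\tau_l^2+o_p(1)$, and so $1/\hat\tau^2=O_p(1)$.

Set $u=ZC_l=\zeta_l+r_l$ and $d=\hat\zeta-u$. Both are functions of $Z$, since the fitted value in (3.2) is unique by strict convexity. By (A.2), $\|d\|_n^2=o_p(n^{-1/4})$.

*Condition (i).* Take $h$ from Lemma 3. Then
$$
\hat\tau^2(\hat\Theta_l'Z'Z/n-e_l')(\hat\eta-\bar\eta)
=\langle\hat\zeta,W_{-l}h_{-l}\rangle+\big(\langle\hat\zeta,Z_l\rangle-\hat\tau^2\big)h_l.
$$
The coefficient of $h_l$ equals $\langle\hat\zeta,W_{-l}Q_{-l}\hat\phi\rangle-\nu\|Q_{-l}\hat\phi\|_1$. By (A.2), Lemma 3 and (A.1), the absolute value of the display is therefore, w.p.a.1,
$$
\lesssim\nu\|h\|_1+\nu\sqrt s\,|h_l|\lesssim\nu\rho s^{3/2}=o(n^{-1/2}).
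$$

*Condition (ii).* Since $s\|d\|_n^2=o_p(1)$, Assumption 2 gives
$$
|\hat\zeta'R|\le\|C_l\|\,\|Z'R\|+\sqrt n\,\|d\|_n\|R\|=o_p(\sqrt n).
$$

*Condition (iii).* Given $Z$, the $\varepsilon_{ij}$ are independent and centered. Thus
$$
E[(d'\varepsilon)^2/n\mid Z]\le\|d\|_n^2\,\max_{i,j}E[\|\varepsilon_{ij}\|^2\mid Z].
$$
The maximum has fourth moment at most $\sum_{i,j}E\|\varepsilon_{ij}\|^8\lesssim n$, so it is $O_p(n^{1/4})$. The conditional Chebyshev inequality gives $d'\varepsilon/\sqrt n=o_p(1)$.

The sum $u'\varepsilon=\sum_{i,j}u_{ij}'\varepsilon_{ij}$ has independent centered terms and variance $n\sigma^2\ge n/K$. Moreover,
$$
\sum_{i,j}E(u_{ij}'\varepsilon_{ij})^4\lesssim\sum_{i,j,t}E\big[\zeta_{l,ijt}^8+\varepsilon_{ijt}^8\big]+E\|r_l\|^8\lesssim n+s^4\lesssim n.
$$
Hence $\sigma^2\lesssim1$, and Lyapunov's theorem gives $u'\varepsilon/(\sigma\sqrt n)\rightsquigarrow N(0,1)$. Since $\hat\Theta_l'Z'\varepsilon=(u+d)'\varepsilon/\hat\tau^2$, condition (iii) follows with $V_{ll}=\sigma^2/\tau_l^4\asymp1$. ∎

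### A.3 Proof of Corollary 1

The first statement combines Theorem 1 and Proposition 1.

Now impose the assumptions of CRS, and let $s$ be the largest of their sparsity indices. Our Assumptions 2–4 are then among their conditions, apart from the lower bound on $\tau_k^2$. They also assume $E[Z_{-k}'\zeta_k]=0$ for all $k\le k_0$, $\Lambda_{\min}(\Psi)\ge L>0$, $\|\Omega\|=O(1)$, and that $\Theta_l'\Omega\Theta_l$ is bounded away from zero. The missing bound follows because, uniformly in $k$,
$$
\tau_k^2=E\|ZC_k\|_n^2-E\langle\zeta_k+r_k,r_k\rangle=(QC_k)'\Psi(QC_k)+O(\sqrt{s/n})\ge L-o(1).
$$

To compare the variances, let $\Sigma=E[Z'Z/n]=Q\Psi Q$ and $\Delta=C_l-\tau_l^2\Theta_l$. Since $E[Z'\zeta_l/n]=\tau_l^2e_l$, we have $\Sigma\Delta=E[Z'r_l/n]$. Therefore
$$
\Delta'\Sigma\Delta=E\langle Z\Delta,r_l\rangle\le(\Delta'\Sigma\Delta)^{1/2}\sqrt{s/n}.
$$
As $\Lambda_{\min}(\Sigma)\ge L/H$, this gives $\|\Delta\|^2\le s/(Lm)\to0$. Hence
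$$
\big|\sigma-\tau_l^2(\Theta_l'\Omega\Theta_l)^{1/2}\big|\le(\Delta'\Omega\Delta)^{1/2}\to0.
$$
So Assumption 5 holds for large $N,M$, and the ratio of the two variance formulas tends to one. ∎

## B Auxiliary Lemmas

### B.1 The Basic Inequality

The following deterministic lemma is standard; compare Bühlmann and van de Geer (2011, Chapter 6).

**Lemma 1.** *Let $y=\Gamma b+r+w$, where $2c\|\Gamma'w/n\|_\infty\le\rho$ and $c>1$. Let $b+h$ minimize $z\mapsto\|y-\Gamma z\|_n^2+\rho\|z\|_1$, with residual $\hat w$. Then $\|\Gamma'\hat w/n\|_\infty\le\rho/2$, and*
$$
\|\hat w-w\|_n^2+(1-1/c)\rho\|h\|_1\le\|r\|_n^2+2\rho\sum_k\big(|h_k|\wedge|b_k|\big).
$$

*Proof.* The first claim is the first-order condition. Since $\hat w-w=r-\Gamma h$, comparing the objective at $b+h$ and at $b$ gives
$$
\|\hat w-w\|_n^2\le\|r\|_n^2+2\langle w,\Gamma h\rangle+\rho(\|b\|_1-\|b+h\|_1).
$$
Now use $2\langle w,\Gamma h\rangle\le\rho\|h\|_1/c$ and $|b_k|-|b_k+h_k|\le2(|h_k|\wedge|b_k|)-|h_k|$. ∎

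### B.2 Concentration

We use the following bounds from Chernozhukov, Chetverikov and Kato (2017, Lemmas E.1 and E.2(ii)). Let $U_1,\dots,U_n$ be independent centered vectors in $\mathbb R^J$, $J\ge2$. Put $U=\|\sum_iU_i\|_\infty$, $F=\max_i\|U_i\|_\infty$ and $\varsigma^2=\max_k\sum_iEU_{ik}^2$. For a universal constant $K_0$ and all $x>0$,
$$
EU\le K_0\big(\varsigma\sqrt{\log J}+\sqrt{EF^2}\log J\big),\qquad
P(U\ge2EU+x)\le e^{-x^2/(3\varsigma^2)}+K_0EF^2/x^2.\tag{B.1}
$$

For a block $g$, let $W_g$ consist of its columns and $W_{-g}$ of all other columns of $W$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Define
$$
\delta=\max_{k\in A}\|W'\zeta_k/n-\tau_k^2e_k\|_\infty\ \vee\ \max_g\|W_g'W_{-g}/n\|_\infty.
$$

**Lemma 2.** *Under Assumptions 2–4, the following hold w.p.a.1.*

1. *$\|W'\varepsilon\|_\infty\vee\|W_{-l}'\zeta_l\|_\infty\lesssim H^{1/(2q)}\sqrt{n\log a}$. Under (5.4), the factor $H^{1/(2q)}$ may be omitted.*
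2. *$\delta\lesssim\sqrt{\log a/m}$. In particular, $s\delta=o_p(1)$.*

*Proof.* Consider a family of at most $a^2$ inner products $v'w=\sum_{i,j}v_{ij}'w_{ij}$ with independent cells. Suppose that
$$
\mathcal V:=\max_{(v,w)}\sum_{i,j,t}E[v_{ijt}^2w_{ijt}^2]\lesssim\kappa^2n,\qquad
\mathcal E:=E\max_{(v,w)}\max_{i,j,t}v_{ijt}^2w_{ijt}^2\lesssim\frac{\kappa^2n}{\log a}.
$$
Apply (B.1) to the centered terms, with $x=\kappa\sqrt{n\log a}$. It shows that w.p.a.1
$$
\max_{(v,w)}|v'w-E[v'w]|\lesssim\kappa\sqrt{n\log a}.\tag{B.2}
$$

Let $w$ be $\varepsilon$ or a single $\zeta_k$. By Assumption 3, the squared $L^{2q}$ norms of $\|w\|_\infty$ and $\|X\|_\infty$ are $\lesssim n^{1/q}$ and $\le n^{1/q}B^2\lesssim n^{1-1/q}/\log a$, respectively. A column of $\sqrt ND_1$ has at most $MT$ nonzero entries, all equal to $\sqrt N$. Hölder's inequality gives the following bounds, up to constants.

| Family | $\mathcal V$ | $\mathcal E$ | valid $\kappa$ |
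|---|---|---|---|
| columns of $X$ with $w$ | $n$ | $n/\log a$ | $1$ |
| columns of $\sqrt ND_1$ with $w$ | $NM^{1-1/q}n^{1/q}=nN^{1/q}$ | $Nn^{1/q}$ | $N^{1/(2q)}$ |
| columns of $\sqrt ND_1$ with columns of $X$ | $n$ | $Nn/\log a$ | $\sqrt N$ |

The second row uses $\log a\le M^{1-1/q}$, which follows from Assumption 2. Under (5.4), that row allows $\kappa=1$ for $w\in\{\varepsilon,\zeta_l\}$. The bounds for $\sqrt MD_2$ are symmetric. Since $W'\varepsilon$ and $W_{-l}'\zeta_l$ are centered, part 1 follows from (B.2).

For part 2, let $w$ range over all $\zeta_k$, $k\in A$. This multiplies the bounds on $\mathcal E$ by at most $|A|\le2s$. Since $sH^{1/q}\le H$, the value $\kappa=\sqrt H$ is valid in every row. By (B.2), every entry in the definition of $\delta$ therefore differs from its mean by $\lesssim\sqrt{Hn\log a}/n=\sqrt{\log a/m}$, simultaneously, w.p.a.1.

These means are $\lesssim m^{-1/2}$ in absolute value. For entries involving $\zeta_k$, this is Assumption 4. For a column of $\sqrt ND_1$ against a column of $X$, the bound is $\lesssim\sqrt N\,MT/n=T/\sqrt N$, and symmetrically for $D_2$. For dummies in different blocks, the entry is nonrandom and at most $T/\sqrt n$. ∎

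### B.3 The Error of the Lasso

**Lemma 3.** *Let Assumptions 2–4 hold, with admissible tuning. There is a random $h\in\mathbb R^p$ with $Wh=Z(\hat\eta-\bar\eta)$ and $h_l=\hat\eta_l-\bar\eta_l$ such that, w.p.a.1,*
$$
|h_l|\lesssim\rho\sqrt s,\qquad\|h\|_1\lesssim\rho s^{3/2}.
$$

*Proof.* Call a block $g$ *active* if $\bar\eta_g\ne0$. Let $S$ consist of $A$ and the coordinates of all active blocks, so that $|S|\lesssim s$. Obtain $h$ from $Q(\hat\eta-\bar\eta)$ by projecting its part in each active block $g$ orthogonally onto $(\ker W_g)^\perp$. The two stated identities hold. The vector $b=Q\hat\eta-h$ is supported in $S$ and satisfies $Wb=Z\bar\eta$.

We work on the event where (5.3), $\|R\|\le K\sqrt s$ and $\|Z'R\|\le\sqrt n$ hold. Its probability tends to one, and on it $\|R\|_n\lesssim\rho\sqrt s$.

The vector $Q\hat\eta$ is a lasso solution for the design $W$ with penalty $\rho$. Its residual is $\varepsilon-f$, where $f=Wh-R$. Lemma 1, applied to $Y=W(Q\bar\eta)+R+\varepsilon$ with $\|Q\bar\eta\|_1\le K\sqrt s$, gives
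$$
\|W'f/n\|_\infty\le\rho,\qquad\|f\|_n^2\lesssim\rho\sqrt s.\tag{B.3}
$$
In particular $\|Wh\|_n\lesssim1$. Being deterministic, Lemma 1 also applies to $Y=Wb+R+\varepsilon$, and gives
$$
\|h\|_1\lesssim s\,(\rho+\|h_S\|_\infty).\tag{B.4}
$$
It remains to bound $h$ on $S$.

*Regressors.* Let $k\in A$. By the definition of $\delta$,
$$
\tau_k^2|h_k|\le|\langle\zeta_k,Wh\rangle|+\delta\|h\|_1.
$$
Since $\zeta_k=ZC_k-r_k$ and $Wh=f+R$, (B.3) yields
$$
|\langle\zeta_k,Wh\rangle|\le\rho\|QC_k\|_1+\|C_k\|\,\|Z'R\|/n+\|r_k\|_n\|Wh\|_n\lesssim\rho\sqrt s.
$$

*Dummies.* Let $g$ be active. The matrix $G_g=W_g'W_g/n$ is a principal submatrix of the fixed matrix
$$
\begin{pmatrix}T&\mathbf 1'\\ \mathbf 1&I_T\end{pmatrix}.
$$
There are finitely many such submatrices, and $h_g\perp\ker G_g$. Hence
$$
\|h_g\|_\infty\lesssim\|G_gh_g\|_\infty\le\|W_g'Wh/n\|_\infty+\delta\|h\|_1.
$$
By (B.3), $\|W_g'Wh/n\|_\infty\le\rho+\sqrt T\,\|R\|_n\lesssim\rho\sqrt s$.

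Combining the two cases with (B.4) gives
$$
\|h_S\|_\infty\lesssim\rho\sqrt s+s\delta\,(\rho+\|h_S\|_\infty).
$$
By Lemma 2, $s\delta=o_p(1)$, so $\|h_S\|_\infty\lesssim\rho\sqrt s$ w.p.a.1. This bounds $|h_l|$, and (B.4) then bounds $\|h\|_1$. ∎

## C An Example on the Tuning Parameter

We show that $\mu=\mu_{\rm node}=\bar C\sqrt{n\log a}$ can fail for every constant $\bar C>0$.

Take $T=1$, and keep only one regressor $x$ and the $N$ dummies for $i$. Let $\bar\eta=0$ and $R=0$. Fix $q>4$, let $M\sim(\log N)^3$ be odd, and put $N_1=\lfloor NM^{-2q}\rfloor$. Set $x_{ij}=(-1)^j$ for $j\ge2$. The remaining variables are built from independent draws.

- For $i\le N_1$, let $x_{i1}$ be a symmetric random sign, $\varepsilon_{i1}=Mx_{i1}\xi_i$, and $\varepsilon_{ij}=0$ for $j\ge2$. Here $\xi_i$ equals $2$ with probability $1/3$ and $-1$ otherwise.
- For $i>N_1$, let $x_{i1}=0$, and let all $\varepsilon_{ij}$ be symmetric random signs.

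Then $E[\varepsilon\mid Z]=0$ and $n^{-1}\sum E|\varepsilon_{ij}|^{2q}\le1+4^q/M$. Both $\bar\Psi$ and $\Psi$ are within $2/M$ of the identity in operator norm. Also $\operatorname{tr}\Omega=O(1)$ and $\Theta_1'\Omega\Theta_1\to1$. So Assumptions 2–6 of CRS hold for this design, with $\zeta_1=x$, $\phi^1=0$ and $r_1=0$.

Both lassos soft-threshold row means at the level
$$
\vartheta=\frac{\mu}{2M\sqrt N}=\frac{\bar C}{2}\sqrt{\frac{\log a}{M}},
$$
where $\vartheta\to0$ and $M\vartheta\to\infty$. The row means of $x$ are at most $1/M$ in absolute value. Hence, for large $N$, we have $\hat\phi=0$ and
$$
(x'x)\,\tilde\beta=x'\varepsilon-\sum_{i\le N_1}x_{i1}\hat\alpha_i.
$$

Comparing the objective (3.1) at $\hat\eta$ and at zero gives $\|Z\hat\eta\|_n\le2\|\varepsilon\|_n=O(1)$, so $\hat\beta=O(1)$. For large $N$ and all $i\le N_1$, soft-thresholding therefore gives
$$
x_{i1}\hat\alpha_i=\xi_i-\hat\beta/M-\vartheta\operatorname{sign}(\xi_i).
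$$
Since $E\xi_i=0$ and $E\operatorname{sign}(\xi_i)=-1/3$, these terms sum to
$$
N_1\vartheta/3+O(N_1/M)+O_p(\sqrt{N_1})=(1/3+o_p(1))N_1\vartheta.
$$
Finally, $x'\varepsilon=O_p(\sqrt n)$, $x'x/n\to1$, and $N_1\vartheta/\sqrt n\to\infty$. Thus $\sqrt n(\tilde\beta-\beta)\to-\infty$ in probability.
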